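\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hU}{\widehat U}
\newcommand{\hG}{\widehat G}
\newcommand{\hO}{\widehat O}
\newcommand{\hlam}{\widehat\lambda}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{When Principal Components Can Be Treated as Observed Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal components turn a $p\times T$ panel into an estimated factor space and a matrix of residuals. Both are routinely analysed as though the factors had been observed, and this practice has been justified one statistic at a time. We justify it for all statistics at once. For pervasive factors with centered random loadings, the joint law of the estimated factor space and the whole residual matrix is within $O(\sqrt{T/p}+\nu^2\sqrt p/T)$, in total variation, of the law obtained by regressing on the true factors. Here $\nu\le1$ measures serial correlation and heteroskedasticity of the errors. Factors and errors may be non-Gaussian, non-stationary, and dependent in both directions, and no sparsity is needed. We require a small Gaussian component or, at the cost of a factor $p^{o(1)}$, smooth innovations. Both terms of the bound are sharp. The resulting window $T\ll p\ll T^2$ belongs to the problem itself: no procedure reproduces the observed-factor output uniformly when $p\asymp T$, or when $p$ exceeds a constant multiple of $T^2$. We also show that centering of the loadings is indispensable, even when the error covariance has two nonzero entries per row.
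\end{abstract}

\section{Introduction}

Many analyses of large panels proceed in two steps. A few principal components are removed, and a second method is then run on the components and the residuals. The second method may estimate a covariance matrix, select a network, screen many hypotheses, or fit a forecasting regression. Its theory is usually known when the common factors are observed. The question is whether that theory survives the first step.

We study this question in the approximate factor model
\begin{equation}\label{model}
y_{it}=b_i'f_t+u_{it},\qquad i\le p,\ t\le T,
\end{equation}
or $Y=BF'+U$. The loading matrix $B$ is $p\times K$, the factor matrix $F$ is $T\times K$, the number $K$ is fixed, and only $Y$ is observed. Fan, Liao and Mincheva (2011) estimated the covariance $\Sigma_u$ of the errors by thresholding, using residuals from a regression on observed factors. Fan, Liao and Mincheva (2013) replaced that regression by principal component analysis (PCA), which gave the POET estimator. One of their three stated objectives was to measure the effect of estimating the factors. They proved that the two estimators have the same rate once $p\log p\gg T$, and concluded that high dimensionality lets one act as though the factors were known.

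Conclusions of this kind have been established for many particular statistics. Stock and Watson (2002) treated forecasts. Bai (2003) and Bai and Ng (2006) obtained normal limits for individual factors, loadings and regression coefficients, under conditions such as $\sqrt T/p\to0$ or $\sqrt p/T\to0$. Li et al.\ (2016) studied the gain from additional variables, and Fan, Lou and Yu (2022) treated factor-augmented sparse regression. Recent work covers weak factors (Fan, Yan and Zheng, 2024), overestimated $K$ (Liao et al., 2026) and simultaneous Gaussian approximation (arXiv:2612.33966). These results concern specified estimators or classes of events, and each new second step calls for a new analysis. A bound on the estimation error of the residuals cannot cover every second step, because model selection and data-driven tuning are discontinuous.

This paper compares the laws of the two first steps directly. PCA returns a projection $\hQ$ onto the estimated factor space and residuals $\hU$. Regression on the true factors returns a projection $Q$ and residuals $U^o$. We prove that
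\begin{equation}\label{intro}
\TV\big((\hQ,\hU),(Q,U^o)\big)=O(\omega),\qquad \omega=\sqrt{\frac Tp}+\nu^2\frac{\sqrt p}{T},
\end{equation}
where $\TV$ is total variation distance and $\nu\in[0,1]$ measures how far $U'U/p$ is from a multiple of the identity. When $\omega\to0$, every measurable function of the PCA output has asymptotically the law it would have with observed factors. The result concerns ordinary PCA, with no sample splitting or correction. To our knowledge, no approximation of the joint law of the estimated factor space and the whole residual matrix has appeared for dependent or non-Gaussian panels.

We also determine the limits of this principle. The order $\omega$ is exact for PCA, already in stationary Gaussian models. Thus, under serial correlation, adding variables helps until $p\asymp T^{3/2}$ and hurts afterwards. No other procedure improves the term $\sqrt{T/p}$, and none succeeds uniformly when $p\ge CT^2$. Finally, the loadings must be centered. A market factor, on which all units load with the same sign, destroys information about $\Sigma_u$ however large $p$ is. The theorem then applies to the cross-sectionally demeaned panel.

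The proof combines an exact conditional law for the residuals with a second moment calculation. The first ingredient uses the Jacobian of the singular value decomposition (James, 1954). The second follows the method used to show that a random spike is undetectable (Ingster and Suslina, 2003; Perry et al., 2018; see also Onatski, Moreira and Hallin, 2013). Here the undetectable object is the damage that PCA does to the residuals. The extension to smooth innovations uses the reverse heat flow of Erd\H{o}s et al.\ (2010). Our lower bounds for general procedures are bounds on the deficiency of Le Cam (1986), and one of them resembles the Gaussian lower bounds for sample amplification in Axelrod et al.\ (2022).

Section 2 defines the two outputs and explains the rate. Section 3 states the assumptions and theorems. Section 4 gives applications, and Section 5 concludes. The proofs are in the appendix. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\langle A,A^*\rangle=\tr(A'A^*)$, and $P_A$ for the orthogonal projection onto the column space of $A$. For random elements, $\TV(X,X^*)$ is the supremum of $|\Prob(X\in\mathcal A)-\Prob(X^*\in\mathcal A)|$ over measurable sets $\mathcal A$. A standard Gaussian matrix has independent $N(0,1)$ entries.

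\section{Principal Components and Regression on the Factors}

\subsection{The two outputs}

Let $\hlam_1\ge\hlam_2\ge\cdots$ be the eigenvalues of $Y'Y$, and let $\hQ$ project onto its first $K$ eigenvectors. Define
\[
\hU=Y(I-\hQ),\qquad Q=P_F,\qquad U^o=Y(I-Q)=U(I-Q).
\]
The matrix $\hU\hU'/T$ is the principal orthogonal complement that POET thresholds. We call $(Q,U^o)$ the \emph{oracle output}. Working with projections removes the usual indeterminacy of the factors.

The estimated loadings are left out of the comparison, and they have to be. They are exactly orthogonal to $\hU$, whereas the regression coefficients are not orthogonal to $U^o$.

\subsection{Where the rate comes from}

The following account is informal and is not used in the proofs. Regression removes $K$ directions in time. PCA also removes $K$ directions in the cross-section, close to the span of $B$. This second deletion is easy to see if $B$ is known. If $B$ is random and withheld, it acts like a spike of bounded size in an unknown direction of $\mathbb R^p$. With $T\ll p$ observations, the best test for such a spike has advantage of order $\sqrt{T/p}$.

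Serial correlation has a different effect. It tilts the estimated factor space by an angle of order $\nu/T$, the bias behind the fixed-$T$ inconsistency in Bai (2003). Part of the common component then leaks into the residuals. The leak has squared norm of order $\nu^2p/T$ and lies along a direction in time that can be computed from $\hQ$ and the law of the errors. The noise in that direction is of order $\sqrt p$. The ratio is the second term of $\omega$.

\section{Asymptotic Properties}

\subsection{Assumptions}

The assumptions involve numbers $M\ge2$, $\epsilon\in[0,1]$ and $\nu\in[0,1]$. They also involve an auxiliary random element $\xi$, which may contain volatilities, regimes or other observed variables.

\begin{assum}\label{aload}
The matrix $B$ is independent of $(\xi,F,U)$, and $\Prob(\|B'v\|>s)\le2\exp(-s^2/M)$ for all unit vectors $v\in\mathbb R^p$ and all $s>0$.
\end{assum}

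This holds when the $b_i$ are independent, centered and sub-Gaussian. They may be discrete and need not have a common law. Bounded deterministic loadings with independent random signs are an example.

\begin{assum}\label{asize}
With probability at least $1-\epsilon$, the following hold.\\
(i) The eigenvalues of $B'B/p$ and $F'F/T$ lie in $[M^{-1},M]$.\\
(ii) $\|U\|^2\le Mp$.\\
(iii) $\min_{\gamma\in\mathbb R}\|U'U/p-\gamma I\|\le M(\nu+\sqrt{T/p})$.
\end{assum}

Part (i) is pervasiveness. Part (ii) is the only weak dependence condition. For $T\le p$ it holds when $U$ is a bounded linear transformation of independent centered sub-Gaussian variables. Part (iii) follows from (ii) when $\nu=1$. For these linear models it holds with $\nu=0$ if the errors are also serially uncorrelated with a constant covariance matrix.

Total variation is sensitive to fine features of a law, such as support on a lattice. We therefore impose one of two smoothness conditions.

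\begin{assum}\label{agauss}
Given $\xi$, the entries of $(F,U)$ are jointly Gaussian, with an arbitrary mean and a covariance matrix whose eigenvalues are at least $M^{-1}$.
\end{assum}

This covers any process observed with a little independent Gaussian noise. It also covers Gaussian models with exogenous stochastic volatility or regime switching, when the conditional covariance is bounded below. The factors and the errors may depend on each other.

\begin{assum}\label{asmooth}
We have $\mathrm{vec}(F,U)=\mu(\xi)+A(\xi)\varepsilon$ with $A(\xi)A(\xi)'\succeq M^{-1}I$. The vector $\varepsilon$ is independent of $\xi$ and has at most $p^3$ i.i.d.\ coordinates. Their density $g$ is positive and infinitely differentiable, and $\int|g^{(j)}/g|^rg<\infty$ for all integers $j,r\ge1$.
\end{assum}

No Gaussian component is required here. Student and logistic innovations qualify. The remote past of an infinite moving average can be placed in $\xi$.

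\subsection{Convergence in total variation}

Recall $\omega$ from (\ref{intro}).

\begin{thm}\label{tmain}
There is a constant $a$, depending only on $K$, with the following property. If Assumptions \ref{aload}--\ref{agauss} hold and $M^a\log p\le T\le p/(M^a\log p)$, then
\[
\TV\big((\xi,\hQ,\hU),(\xi,Q,U^o)\big)\le a\epsilon+M^a\omega .
\]
\end{thm}

Because the bound is polynomial in $M$, the Gaussian component may shrink with $p$. This allows us to remove it.

\begin{thm}\label{tsmooth}
Fix $K$, $M$, $g$ and $\eta>0$. Under Assumptions \ref{aload}, \ref{asize} and \ref{asmooth}, for all large $p$ and $p^\eta\le T\le p^{1-\eta}$,
\[
\TV\big((\xi,\hQ,\hU),(\xi,Q,U^o)\big)\le a\epsilon+p^\eta\omega .
\]
\end{thm}

\begin{remark}
\begin{enumerate}
\item Let $M$ be fixed and $\epsilon\to0$. The bound in Theorem \ref{tmain} tends to zero when $T\log p\ll p\ll T^2$. If $\nu=0$, the restriction $p\ll T^2$ can be replaced by $\log p\ll T$.
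\item Taking $\eta$ small in Theorem \ref{tsmooth} gives convergence whenever $T^{1+\delta}\le p\le T^{2-\delta}$ for a fixed $\delta>0$.
\item For any procedure and any loss with values in $[0,1]$, the risks under the two outputs differ by at most the stated bound. If $K$ is replaced by an estimator $\widehat K$, one adds $\Prob(\widehat K\ne K)$.
\end{enumerate}
\end{remark}

\subsection{Sharpness}

Let $\mathcal M(\nu)$ be the class of one-factor models that satisfy Assumptions \ref{aload}--\ref{agauss} with $\epsilon=1/p$ and a sufficiently large absolute constant $M$. A \emph{rule} is any randomized function of $Y$ that returns a rank $K$ projection $\widetilde Q$ and a $p\times T$ matrix $\widetilde U$. PCA is one such rule.

\begin{thm}\label{tlow}
There are absolute constants $c,C>0$ such that the following hold for $C\log^2p\le T\le p$.\\
(i) For every $\nu\in[0,1]$, some stationary Gaussian model in $\mathcal M(\nu)$ has
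\[
\TV\big((\hQ,\hU),(Q,U^o)\big)\ge c\min(1,\omega).
\]
(ii) Every rule has $\sup_{\mathcal M(0)}\TV\big((\widetilde Q,\widetilde U),(Q,U^o)\big)\ge c\sqrt{T/p}$.\\
(iii) If $p\ge CT^2$, every rule has $\sup_{\mathcal M(1)}\TV\big((\widetilde Q,\widetilde U),(Q,U^o)\big)\ge1/2$.
\end{thm}

In the range of Theorem \ref{tmain}, the worst-case distance for PCA is therefore of exact order $\min(1,\omega)$. PCA is rate optimal among all rules whenever the first term of $\omega$ dominates. At $p\asymp T$, which satisfies the condition $p\log p\gg T$ of Fan, Liao and Mincheva (2013), equality of rates does not extend to equality of laws.

\subsection{Loadings with a nonzero mean}

One might hope that sparsity of $\Sigma_u$ could replace Assumption \ref{aload}. It cannot. Let $\mathcal U$ be the set of correlation matrices with at most two nonzero entries per row and eigenvalues in $[1/2,2]$, and let $\one$ be the vector of ones.

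\begin{thm}\label{tmean}
Let $f_t\sim N(0,I_K)$, $u_t\sim N(0,\Sigma_u)$, $t\le T$, and $B$ be mutually independent, with the law of $B$ not depending on $\Sigma_u$. Let $p,T\to\infty$ at any relative rate, with $p$ even. Suppose that, for some $\rho>0$,
\begin{equation}\label{mean}
p^{-1}\one'B(I+B'B)^{-1}B'\one\ge\rho
\end{equation}
with probability tending to one. Then every sequence of rules, even of rules that are given $B$, satisfies
\[
\liminf\ \sup_{\Sigma_u\in\mathcal U}\TV\big((\widetilde Q,\widetilde U),(Q,U^o)\big)>0 .
\]
\end{thm}

\begin{remark}
Condition (\ref{mean}) holds for i.i.d.\ loadings with a nonzero mean and a nonsingular covariance matrix. The calibrated design of Fan, Liao and Mincheva (2013) is of this type. There is a simple remedy. Let the columns of $H$ be an orthonormal basis of $\one^\perp$. For independent sub-Gaussian loadings with any common mean, $H'B$ satisfies Assumption \ref{aload}. Theorems \ref{tmain} and \ref{tsmooth} can then be applied to the demeaned panel $H'Y$, whose errors are $H'U$.
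\end{remark}

\section{Applications}

In these examples Assumptions \ref{aload}--\ref{agauss} hold and the bound in Theorem \ref{tmain} tends to zero.

\begin{exm}[POET with a data-driven threshold]
The thresholded estimator of $\Sigma_u$ is a function of $\hU$. So are its support, the smallest threshold that guarantees positive definiteness, and (given the random splits) the cross-validated threshold. Their joint law is asymptotically that of the same quantities computed from $U^o$. Fan, Liao and Mincheva (2013, Section 4.2) left the cross-validated estimator unanalysed, expecting the factor model to make the analysis much harder. Theorem \ref{tmain} reduces that problem to the one with observed factors, including constants and limit laws.
\end{exm}

\begin{exm}[Testing and selection on the residuals]
Consider a test for cross-sectional dependence, serial correlation or a structural break, with analytic or bootstrap critical values. Its size and power on $\hU$ and on $U^o$ differ by $o(1)$. The same holds for the false discovery rate of any method that selects the edges of a residual network, because the false discovery proportion lies in $[0,1]$. No condition on the smallest nonzero signal is needed for the transfer.
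\end{exm}

\begin{exm}[Factor-augmented regression]
Let $z=F\alpha+U'\beta+e$, where $\|\alpha\|+\|\beta\|$ is bounded and $e\sim N(0,I_T)$ is independent of everything else. This is the model of Fan, Lou and Yu (2022) with Gaussian regression errors. Given $(\xi,z)$, the pair $(F,U)$ is Gaussian, and its precision matrix has norm at most $M+\|\alpha\|^2+\|\beta\|^2$. We may therefore include $z$ in $\xi$. It follows that $(z,\hQ,\hU)$ and $(z,Q,U^o)$ are asymptotically equal in law. This covers fitted values, the lasso path on the residuals, cross-validated model choice, and intervals for $\beta$ computed after selection.
\end{exm}

\section{Conclusion and Discussion}

With centered loadings and smooth data, the factor space and residuals from PCA can be treated as those from observed factors, for every purpose, when $T\log p\ll p\ll T^2$. The upper limit disappears for serially uncorrelated homoskedastic errors. Both limits are intrinsic to the model class, apart from the logarithm. Outside the window, particular statistics may still behave well, but this has to be checked case by case.

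Some questions remain. We do not know the exact condition when $T$ lies between $p/\log p$ and $p$. The models in Theorem \ref{tlow}(ii) and (iii) are non-stationary, so a corrected version of PCA might do better when stationarity is known. We have also kept $K$ fixed and the factors pervasive.

\newpage
\begin{center}{\Large\bf APPENDIX}\end{center}
\appendix

\section{Two results on Gaussian measures}

In Appendices A and B, $C$ and $1/c$ denote quantities bounded by a power of $M$ whose exponent depends only on $K$. They may change from line to line. By enlarging $a$ in Theorem \ref{tmain}, we may assume that
\begin{equation}\label{standing}
\omega\le c,\qquad C\log p\le T\le cp/\log p,
\end{equation}
with $c$ as small and $C$ as large as the arguments require.

\begin{lem}\label{lnear}
Let $x\sim N(\mu,I_d)$. Suppose that, on a set $\mathcal A$, a measurable map $h:\mathbb R^d\to\mathbb R^d$ has norm at most $r$ and Lipschitz constant $\ell\le1/2$. Then
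\[
\TV(x+h(x),x)\le\Prob(x\notin\mathcal A)+r+\ell\sqrt d .
\]
\end{lem}

\begin{proof}
Extend $h$ from $\mathcal A$ by Kirszbraun's theorem, and project onto the ball of radius $r$. At a cost of $\Prob(x\notin\mathcal A)$, both bounds now hold everywhere, and $x\mapsto x+h(x)$ is bi-Lipschitz. By a change of variables and Gaussian integration by parts, the Kullback--Leibler divergence of $x+h(x)$ from $x$ is
\[
\E\{\|h\|^2/2+\tr\nabla h-\log\det(I+\nabla h)\}\le r^2/2+\ell^2d .
\]
Apply Pinsker's inequality.
\end{proof}

The next lemma shows that an oblique projection along a random direction is hard to detect, even in the presence of a large mean.

\begin{lem}\label{lhide}
Let $n\le T$, and let $X_0$ be a fixed $p\times n$ matrix with $\|X_0\|\le C\sqrt p$. Let $V,D$ be random $p\times K$ matrices with $V'V=I$ and $V'D=0$. Suppose that
\begin{equation}\label{spread}
\Prob(\|V'v\|>s)\le4e^{-cps^2}\quad\text{for all unit $v$ and all $s>0$,}
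\end{equation}
and that, almost surely,
\begin{equation}\label{hidecond}
\|D\|\le C/\sqrt T,\qquad\|X_0'V\|_F^2\le\sqrt{pT},\qquad\|X_0'D\|_F^2\le C\omega\sqrt p .
\end{equation}
Let $N$ and $\Xi$ be standard Gaussian matrices of sizes $p\times n$ and $n\times K$, independent of each other and of $(V,D)$. Put $J=V+D$ and $\varsigma=p^{-a_0}$, where $a_0>0$ is an absolute constant. Under (\ref{standing}),
\[
\TV\big((I-VJ')(X_0+N)+\varsigma V\Xi',\ X_0+N\big)\le C\omega .
\]
\end{lem}

\begin{proof}
Subtract $X_0$ from both matrices. The first becomes
\[
X=(I-VJ')N-Vm'+\varsigma V\Xi',\qquad m=X_0'J .
\]
By (\ref{hidecond}), $\|m\|_F^2\le C\omega p$. Given $(V,D)$, the columns of $X$ are independent Gaussian vectors with covariance $I+\Delta$, where
\[
\Delta=VH'+HV',\qquad H=-D+\tfrac12V\{D'D-(1-\varsigma^2)I\}.
\]
The conditional density of $X$ with respect to the law of $N$ is
\begin{equation}\label{LR}
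L(X)=\varsigma^{-Kn}\exp\Big\{\tfrac12\|V'X\|_F^2-\tfrac1{2\varsigma^2}\|J'X+m'\|_F^2\Big\}.
\end{equation}
A star denotes a quantity computed from an independent copy $(V^*,D^*)$, and $\E_0$ denotes integration against the law of $N$. Define the overlap
\[
\tau=\|V'V^*\|+\|D'V^*\|+\|V'D^*\| .
\]
Conditioning on one copy and applying (\ref{spread}) to the other shows that $\tau$ has sub-Gaussian norm at most $C/\sqrt p$.

\emph{Step 1: small overlap.} We have
\[
\|H'V^*\|+\|V'H^*\|\le C\tau,\qquad\|H'H^*\|\le C(\tau+1/T).
\]
Hence $\|\Delta\Delta^*\|\le1/2$ when $\tau\le c_0$, for a suitable $c_0$. The eigenvalues of $\Delta\Delta^*$ are smaller than this norm suggests. For $s>0$ write $\Delta=A\Pi A'$, where $A=(sV,H/s)$ and $\Pi$ exchanges the two blocks. The nonzero eigenvalues of $\Delta\Delta^*$ are those of $\Pi(A'A^*)\Pi(A'A^*)'$. Taking $s^4=(\tau+1/T)/\tau$, or letting $s\to\infty$ if $\tau=0$, shows that there are at most $2K$ of them and that each has modulus at most
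\begin{equation}\label{radius}
C\tau(\tau+1/T).
\end{equation}

Suppose that $\tau\le c_0$. The matrix
\[
(I+\Delta)^{-1}+(I+\Delta^*)^{-1}-I=(I+\Delta)^{-1}(I-\Delta\Delta^*)(I+\Delta^*)^{-1}
\]
is positive definite, since it stays nonsingular as $\Delta$ is scaled down to zero. Completing the square then shows that the likelihood ratios of $N(\mu,I+\Delta)$ and $N(\mu^*,I+\Delta^*)$ have inner product
\[
\det(I-\Delta\Delta^*)^{-1/2}\exp\Big\{\mu'\mu^*+\mu'\Delta^*R\Delta\mu^*+\tfrac12\mu'\Delta^*R\mu+\tfrac12\mu^{*\prime}R\Delta\mu^*\Big\}
\]
under $N(0,I)$, where $R=(I-\Delta\Delta^*)^{-1}$. In our case the means lie in the column spaces of $V$ and $V^*$. Moreover,
\[
\|\Delta^*V\|+\|\Delta V^*\|\le C\tau,\qquad\|V'\Delta^*V\|+\|V^{*\prime}\Delta V^*\|\le C\tau^2 .
\]
Since $R=I+R\Delta\Delta^*=I+\Delta\Delta^*R$, each of the last three terms in the exponent is at most $C\tau^2(\|\mu\|^2+\|\mu^*\|^2)$. Multiply over the $n$ columns and expand the determinant using (\ref{radius}). This gives
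\begin{equation}\label{kernel}
\E_0LL^*\le\exp(S+S_1)\qquad\text{on }\{\tau\le c_0\},
\end{equation}
where
\[
S=\tfrac n2\langle\Delta,\Delta^*\rangle+\langle Vm',V^*m^{*\prime}\rangle,\qquad S_1=C\tau^2(T+\|m\|_F^2+\|m^*\|_F^2).
\]

\emph{Step 2: averaging.} For a random matrix $G$ with $K$ columns and a fixed matrix $A$, Cauchy--Schwarz and (\ref{spread}) give
\[
\E\langle A,VG'\rangle=\E\langle A'V,G\rangle\le Cp^{-1/2}\|A\|_F(\E\|G\|_F^2)^{1/2}.
\]
Thus $\|\E VG'\|_F^2\le Cp^{-1}\E\|G\|_F^2$. Every column of $X_0$ has norm at most $C\sqrt p$. By (\ref{spread}), (\ref{hidecond}) and Minkowski's inequality, the $L^8$ norm of $\|m\|_F^2$ is at most $C(T+\omega\sqrt p)\le Cp\omega^2$. Consequently
\[
\E S=\tfrac n2\|\E\Delta\|_F^2+\|\E Vm'\|_F^2\le C\omega^2,\qquad(\E S_1^4)^{1/4}\le C\omega^2 .
\]
Next, (\ref{radius}) and (\ref{hidecond}) give $|S|\le C(T\tau^2+\tau+\tau\|m'm^*\|)$ and
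\[
\|m'm^*\|\le\|m'X_0'V^*\|+\|V'X_0X_0'D^*\|+C\omega\sqrt p .
\]
Given $(V,D)$, the first term on the right has sub-Gaussian norm at most $C\|m\|$. Given $(V^*,D^*)$, the second has sub-Gaussian norm at most $C\|X_0'D^*\|$. It follows that $(\E S^4)^{1/4}\le C\omega$.

The almost sure bound $\|m\|_F^2\le C\omega p$ also shows that $|S|+S_1$ has sub-exponential norm at most $C\sqrt\omega$. Hence $\E\exp\{2(|S|+S_1)\}\le2$ by (\ref{standing}). The inequality $e^x\le1+x+x^2e^{|x|}$ now yields
\begin{equation}\label{second}
\E\exp(S+S_1)\le1+C\omega^2 .
\end{equation}

\emph{Step 3: large overlap.} Choose $c_1$ with $\Prob(\tau>c_0)\le e^{-c_1p}$. We have $V'X=-D'N-m'+\varsigma\Xi'$. By (\ref{standing}), $\|V'X\|_F^2\le c_1p/2$ with conditional probability at least $1-e^{-cp}$, and $\varsigma^{-Kn}\le e^{c_1p/4}$. So (\ref{LR}) gives $L(X)\le e^{c_1p/2}$ with that probability.

Let $\bar L$ be the average of $L\,1\{L\le e^{c_1p/2}\}$ over $(V,D)$. Then $\E_0\bar L\ge1-e^{-cp}$. By (\ref{kernel}) and (\ref{second}),
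\[
\E_0\bar L^2\le1+C\omega^2+e^{c_1p/2}\,\Prob(\tau>c_0)\le1+C\omega^2 .
\]
The distance in the lemma is at most $e^{-cp}+\{\E_0(\bar L-1)^2\}^{1/2}\le C\omega$.
\end{proof}

\section{Proofs for Section 3.2}

\subsection{Preliminary reductions}

Multiply $Y$, $F$ and $U$ by $\sqrt M$. By Assumption \ref{agauss} we can realize the model so that
\[
F=F_0+N_F,\qquad U=U_0+N,
\]
where $N_F$ and $N$ are standard Gaussian and the four elements $N_F$, $N$, $B$ and $(\xi,F_0,U_0)$ are independent. Condition on $(\xi,F_0,U_0)$, and let $\epsilon$ now denote the conditional probability that the bounds in Assumption \ref{asize} fail. The claimed inequality is linear in $\epsilon$, so it suffices to prove it conditionally. We may assume that $\epsilon\le1/4$.

Put $\bar\nu=\nu+\sqrt{T/p}$. Call a $T\times T$ matrix \emph{nearly scalar} if it is within $Cp\bar\nu$ of a multiple of $I$ in spectral norm. With probability at least $1-1/p$,
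\[
\|N_F\|\le C\sqrt T,\qquad\|N'N-pI\|\le C\sqrt{pT},\qquad\|U_0'N\|\le C\|U_0\|\sqrt T .
\]
This event meets the event in Assumption \ref{asize}. Hence $\|F_0\|\le C\sqrt T$, $\|U_0\|\le C\sqrt p$, and $U_0'U_0$ is nearly scalar.

Let $V=B(B'B)^{-1/2}$ and $P^\perp=I-VV'$. Assumption \ref{aload} gives $\E\|U_0'B\|_F^2\le CpT$. By Markov's inequality, the event that $B$ satisfies Assumption \ref{asize}(i) and
\begin{equation}\label{goodB}
\|U_0'V\|_F^2\le\sqrt{pT}
\end{equation}
has probability at least $1-\epsilon-C\sqrt{T/p}\ge1/2$. We condition the law of $B$ on this event. The cost is at most $\epsilon+C\omega$, and the law of the oracle output is unchanged. The matrix $V$ now satisfies (\ref{spread}).

Let $\mathcal R$ be the event on which Assumption \ref{asize} and the Gaussian bounds above hold, $\|V'N\|\le C\sqrt T$, and all $T$ singular values of $Y$ are at least one. The last property holds with probability at least $1-1/p$. Indeed, projecting $Y$ off the columns of $(B,U_0)$ leaves a standard Gaussian matrix with at least $p/2$ rows. Thus $\Prob(\mathcal R^c)\le2\epsilon+C/p$. On $\mathcal R$,
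\begin{equation}\label{regular}
\begin{gathered}
cpT\le\hlam_K\le\hlam_1\le CpT,\qquad\hlam_{K+1}\le Cp,\\
U'P^\perp U\ \text{ and }\ U_0'P^\perp U\ \text{ are nearly scalar.}
\end{gathered}
\end{equation}
The first line is Weyl's inequality. The second follows from $\|V'U\|^2+\|V'U_0\|^2\le C\sqrt{pT}$.

Below, $X\approx X^*$ means that $\TV(X,X^*)$ is at most $C\omega$ plus an absolute multiple of $\epsilon$.

\subsection{Three lemmas}

The first lemma shows that the estimated factor space has the right law and says almost nothing about the loadings.

\begin{lem}\label{lfactor}
$(B,\hQ)\approx(B,Q)$.
\end{lem}

\begin{proof}
Write $Y'Y=\bar FB'B\bar F'+W$, where $\bar F=F+U'B(B'B)^{-1}$ and $W=U'P^\perp U$. Given $B$, the matrices $F$, $U'B$ and $W$ are independent. Since $F$ has identity covariance, replacing $\bar F$ by $F$ costs at most
\[
\E\|U'B(B'B)^{-1}\|_F\le C\sqrt{T/p}.
\]

Fix $B$ and a nearly scalar $W$. For a suitable $\gamma$, the matrix $\Theta=(W-\gamma I)/(pT)$ has norm at most $\theta=C\bar\nu/T$. Let $q(x,\Theta)$ be the projection onto the first $K$ eigenvectors of $x(B'B/p)x'+\Theta$. After the replacement, $\hQ=q(F/\sqrt T,\Theta)$.

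When the singular values of $x$ lie in $[c,C]$, the contour integral formula for $q$ bounds its first two derivatives in $(x,\Theta)$ by $C$, in spectral norm. Also $\{q(x,0)-I\}x=0$ identically. Therefore
\[
h(F)=\{q(F/\sqrt T,\Theta)-I\}F
\]
has norm at most $C\theta\sqrt T$ and derivative at most $C\theta$. The spectral and Frobenius norms are equivalent here because $F$ has $K$ columns. These bounds hold within distance $c\sqrt T$ of the set where $F$ satisfies Assumption \ref{asize}(i). So $h$ is $C\theta$-Lipschitz on that set: use the derivative for nearby points and the norm bound for distant ones.

On that set $\hQ=P_{F+h(F)}$. Lemma \ref{lnear} bounds the remaining cost by $2\Prob(\mathcal R^c)+C\bar\nu/\sqrt T$. Finally $\bar\nu/\sqrt T\le2\omega$, because $\nu T^{-1/4}$ is the geometric mean of the two terms of $\omega$.
\end{proof}

Let $\hO$ be the $T\times K$ matrix of leading right singular vectors of $Y$, with independent random signs. Let $\hO_\perp$ be an orthonormal basis of its complement, chosen as a measurable function of $\hQ$. Put $n=T-K$ and
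\[
\hG=Y\hO,\qquad Z=(B,\hO,\hG),\qquad D=P^\perp\hG(V'\hG)^{-1},\qquad J=V+D=\hG(V'\hG)^{-1}.
\]
We have $P^\perp\hG=P^\perp U\hO$. On $\mathcal R$, (\ref{regular}) therefore gives $\|(V'\hG)^{-1}\|\le C/\sqrt{pT}$. Since $\hO_\perp'\hO=0$, it also gives
\begin{equation}\label{Dbound}
\|D\|\le\frac C{\sqrt T},\qquad\|\hO_\perp'U_0'D\|_F^2\le\frac{C\bar\nu^2p}{T}\le C\omega\sqrt p .
\end{equation}

\begin{lem}\label{lcond}
Let $N^\circ$ be an independent $p\times T$ standard Gaussian matrix. Then
\[
(Z,\hU)\approx\big(Z,\ (I-VJ')(U_0+N^\circ)(I-\hQ)\big).
\]
\end{lem}

\begin{proof}
In singular value coordinates, Lebesgue measure on $p\times T$ matrices is proportional to
\[
\prod_is_i^{p-T}\prod_{i<j}(s_i^2-s_j^2)\,ds
\]
times Haar measure on the two sets of singular vectors (James, 1954). For $(p-K)\times n$ matrices the exponent $p-T$ is the same. Compare the two formulas. Given $Z$, the matrix $X=Y\hO_\perp$ has a density on the linear space $\{X:\hG'X=0\}$ proportional to the density of $Y$ given $B$, multiplied by
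\[
\prod_{k\le K}\det(\hlam_kI-X'X)\,1\{\|X\|^2<\hlam_K\}.
\]

Parametrize this space by $X_\perp=P^\perp X$, so that $X=(I-VJ')X_\perp$ and $V'X=-D'X_\perp$. Given $B$, the matrix $Y$ has mean $Y_0=BF_0'+U_0$ and independent columns with covariance $I+BB'$. Let $\gamma_Z$ be the Gaussian law of $P^\perp(U_0+N^\circ)\hO_\perp$ given $Z$. The conditional density of $X_\perp$ with respect to $\gamma_Z$ is then proportional to $e^\psi$ on $\{\|X\|^2<\hlam_K\}$, where
\[
\psi=\sum_{k\le K}\log\det(\hlam_kI-X'X)-\tfrac12\big\|(I+B'B)^{-1/2}(D'X_\perp+V'Y_0\hO_\perp)\big\|_F^2 .
\]

Take $Z$ with $\hlam_K\ge cpT$ and $\|D\|\le C/\sqrt T$, as holds on $\mathcal R$. Let $\mathcal C=\{\|X_\perp\|\le C\sqrt p\}$. This convex set has $\gamma_Z$-probability at least $1-1/p$, and it contains the actual $X_\perp=P^\perp U\hO_\perp$ on $\mathcal R$. On $\mathcal C$ we have $\|X\|^2\le\hlam_K/2$. Since $\|Y_0\|\le C\sqrt{pT}$,
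\[
\|\nabla\psi\|_F\le\frac{C\sqrt{pT}}{pT}+\frac C{\sqrt T}\cdot\frac{\sqrt{pT}}p\le\frac C{\sqrt p}\qquad\text{on }\mathcal C .
\]
A Gaussian law with identity covariance, restricted to a convex set, satisfies the Gaussian logarithmic Sobolev inequality (Bakry, Gentil and Ledoux, 2014). That is, a tilt by $e^\psi$ has Kullback--Leibler divergence at most $\frac12\sup\|\nabla\psi\|_F^2$ from it. By Pinsker's inequality, the two laws of $X_\perp$ restricted to $\mathcal C$ are within $C/\sqrt p$. Average over $Z$, and use $\hU=X\hO_\perp'$ and $(I-VJ')P^\perp=I-VJ'$.
\end{proof}

The law in Lemma \ref{lcond} is singular given $Z$. The last lemma lets us add a negligible amount of noise.

\begin{lem}\label{lsmooth}
Let $\Xi$ be an independent $T\times K$ standard Gaussian matrix. If $\varsigma=p^{-a_0}$ for a large absolute constant $a_0$, then
\[
(\hQ,\hU)\approx\big(\hQ,\ \hU+\varsigma V\Xi'(I-\hQ)\big).
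\]
\end{lem}

\begin{proof}
Condition on $B$ and on $\Xi$, which we may assume has norm at most $p$. Let $\mathcal A$ be the set of $p\times T$ matrices whose singular values lie in $[1,p^2]$, with a gap of at least one after the $K$th. On $\mathcal R$ we have $Y\in\mathcal A$. For $0\le s\le\varsigma$ and $Y$ within distance $1/10$ of $\mathcal A$, define
\[
R_s=\hU+sV\Xi'(I-\hQ),\qquad\Psi_s(Y)=(I-P_{R_s})Y\hQ+R_s .
\]
The matrix $R_s$ has rank $n$, and $\Psi_0(Y)=Y$. Both $\hQ$ and $P_{R_s}$ are spectral projections with gaps bounded below. So the first two derivatives of $\Psi$ in $(s,Y)$ are bounded by a fixed power of $p$. Hence $\Psi_\varsigma(Y)-Y$ has norm and Lipschitz constant at most $\varsigma p^{a_1}$ on $\mathcal A$, for an absolute constant $a_1$.

The covariance of $Y$ lies between $I$ and $p^2I$. After whitening, Lemma \ref{lnear} gives $\Psi_\varsigma(Y)\approx Y$ for large $a_0$. The two summands of $\Psi_\varsigma(Y)$ have orthogonal column spaces and orthogonal row spaces, and the first carries the $K$ largest singular values. The PCA output of $\Psi_\varsigma(Y)$ is therefore $(\hQ,R_\varsigma)$.
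\end{proof}

\subsection{Proof of Theorem \ref{tmain}}

By Lemmas \ref{lsmooth} and \ref{lcond},
\begin{equation}\label{assemble}
(\hQ,\hU)\approx\Big(\hQ,\ \{(I-VJ')(U_0+N^\circ)+\varsigma V\Xi'\}(I-\hQ)\Big).
\end{equation}
The right side is a function of $(B,\hQ,D)$ and of the independent pair $(N^\circ,\Xi)$. Replace $D$ by zero when (\ref{Dbound}) fails. Next replace the law of $(B,\hQ)$ by that of $(B,Q)$, which is a product law. Keep the conditional law of $D$ given this pair, choosing a version for which $V'D=0$ and (\ref{Dbound}) always hold. By Lemma \ref{lfactor}, relation (\ref{assemble}) survives both changes.

Now condition on $\hQ$. The law of $B$ is unaffected, so (\ref{spread}) holds. With $X_0=U_0\hO_\perp$, the conditions (\ref{hidecond}) follow from (\ref{goodB}) and (\ref{Dbound}). Lemma \ref{lhide} shows that the right side of (\ref{assemble}) is within $C\omega$ of $(Q,(U_0+N^\circ)(I-Q))$. This pair has the law of $(Q,U^o)$, because $F$ and $U$ are independent given $(\xi,F_0,U_0)$. Averaging over $(\xi,F_0,U_0)$ completes the proof. \qed

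\subsection{Proof of Theorem \ref{tsmooth}}

Let $\phi_t$ be the $N(0,t)$ density. For an integer $k$ and $0<t\le1$, put
\[
g_t=\sum_{j<k}\frac{(-t/2)^j}{j!}\,g^{(2j)} .
\]
By the heat equation, the derivative of $g_t*\phi_t$ in $t$ equals $2^{-k}(-t)^{k-1}g^{(2k)}*\phi_t/(k-1)!$. Hence $\|g_t*\phi_t-g\|_{L^1}=O(t^k)$.

Also $\int g_t=1$ and $|g_t/g-1|\le tG$, where $G$ does not depend on $t$ and has all moments under $g$. The negative part of $g_t$ thus has mass at most $\int tG\,1\{tG>1\}g\le t^k\int G^kg$. Let $\widetilde g$ be the normalized positive part. Then $\|\widetilde g*\phi_t-g\|_{L^1}=O(t^k)$.

Take $t=p^{-\eta/(2a)}$, and take $k$ so large that $p^3t^k\le1/p$. Replace $\varepsilon$ by $\widetilde\varepsilon+\sqrt t\,\zeta$, where $\widetilde\varepsilon$ has i.i.d.\ coordinates with density $\widetilde g$ and $\zeta$ is an independent standard Gaussian vector. This changes the law of $(\xi,B,F,U)$ by $O(1/p)$. The new model satisfies Assumptions \ref{aload}--\ref{agauss}, with $(\xi,\widetilde\varepsilon)$, $M/t$ and $\epsilon+O(1/p)$ in place of $\xi$, $M$ and $\epsilon$. Since $(M/t)^a=M^ap^{\eta/2}$, Theorem \ref{tmain} applies for large $p$. It gives the bound
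\[
a\epsilon+M^ap^{\eta/2}\omega+O(1/p)\le a\epsilon+p^\eta\omega.\qquad\qed
\]

\section{Proofs for Sections 3.3 and 3.4}

\subsection{Proof of Theorem \ref{tlow}}

In this proof $c$ and $C$ are absolute constants and $n=T-1$. The loading vector $b$ and the factor vector $f$ are standard Gaussian, and $b$, $f$ and $U$ are independent. The $\chi^2_d$ density is at least $c/\sqrt d$ on $[d-\sqrt d,d]$. Hence
\begin{equation}\label{shift}
\Prob(\chi_d^2\le d)-\Prob(\chi^2_d+s\le d)\ge c\min(1,s/\sqrt d),\qquad s\ge0 .
\end{equation}

\emph{Part (i), first term.} Let $U$ be standard Gaussian. This model is in $\mathcal M(0)\subset\mathcal M(\nu)$. Given $f$, the vector $Yf$ is independent of $U(I-Q)$. Since PCA gives the best rank one approximation,
\[
\|\hU\|_F^2\le\|(I-P_{Yf})Y\|_F^2=\|(I-P_{Yf})U(I-Q)\|_F^2\sim\chi^2_{(p-1)n}.
\]
In contrast, $\|U^o\|_F^2$ is distributed as a sum of independent $\chi^2_{(p-1)n}$ and $\chi^2_n$ variables. By (\ref{shift}), the distance is at least $c\sqrt{T/p}$.

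\emph{Part (i), second term.} We may assume that $\nu^2\ge C_1T^{3/2}/p$ for a large constant $C_1$, since otherwise the first term suffices. Let $A$ be the $T\times T$ matrix with entries $1/2$ next to the diagonal and zero elsewhere. Let the rows of $U$ be i.i.d.\ $N(0,\Gamma)$, where $\Gamma=I+\nu A/2$. The errors are stationary moving averages of order one, and the model is in $\mathcal M(\nu)$.

For a unit vector $v$, let $x(v)$ be the unit vector in the direction of $(I-vv')Av$. To an output $(vv',R)$ assign the statistic
\[
S=\|Rx(v)\|^2/\{x(v)'\Gamma x(v)\}.
\]
For the oracle output, $S\sim\chi^2_p$.

Let $\hat v$ and $v_*$ be the leading eigenvectors of $Y'Y$ and $\Gamma+ff'$, with signs aligned with $f$. Put $P_*=I-v_*v_*'$, $\hat x=x(\hat v)$ and $x_*=x(v_*)$. The following bounds hold with probability at least $1-C/p$. First, $\|b\|^2\ge p/2$, $\|f\|^2\asymp T$, $\|v_*-f/\|f\|\|\le C/T$ and $\|P_*Av_*\|\ge1/2$. Given $f$, the matrices $Yv_*$ and $YP_*$ are independent, and the rows of the latter have bounded covariance. Therefore
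\[
\|P_*Y'Yv_*\|\le CT\sqrt p,\qquad\|YP_*\|^2\le Cp,\qquad\hlam_1\ge cpT .
\]
Applying $P_*$ to $Y'Y\hat v=\hlam_1\hat v$ gives $\|\hat v-v_*\|\le C/\sqrt p$, and hence $\|\hat x-x_*\|\le C/\sqrt p$. We also have $\|U'U-p\Gamma\|+\|U'b\|\le C\sqrt{pT}$ and $|b'Ux_*|\le C\sqrt{p\log p}$. It follows that
\begin{equation}\label{twobounds}
|b'U\hat x|\le C\sqrt{p\log p},\qquad\frac{\|U\hat x\|^2}{\hat x'\Gamma\hat x}\ge\frac{\|Ux_*\|^2}{x_*'\Gamma x_*}-C\sqrt T .
\end{equation}

Since $\hat x\perp\hat v$,
\[
0=\hat x'Y'Y\hat v=(\hat x'f)\,b'Y\hat v+(b'U\hat x)(f'\hat v)+\hat x'U'U\hat v .
\]
The last term is at least $c\nu p-C\sqrt{pT}$. The middle term has modulus at most $C\sqrt{pT\log p}$, and $|b'Y\hat v|\le Cp\sqrt T$. By the choice of $C_1$ and the condition $T\ge\log^2p$, we get $|f'\hat x|\ge c\nu/\sqrt T$. With (\ref{twobounds}), this yields
\[
\|\hU\hat x\|^2-\|U\hat x\|^2=\|b\|^2(f'\hat x)^2+2(f'\hat x)\,b'U\hat x\ge c\nu^2p/T .
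\]
For PCA, then, $S$ exceeds the $\chi_p^2$ variable $\|Ux_*\|^2/x_*'\Gamma x_*$ by at least $c\nu^2p/T$. By (\ref{shift}), the distance is at least $c\min(1,\nu^2\sqrt p/T)$.

\emph{Part (ii).} Consider the models $U=U_0+N$, indexed by a fixed matrix $U_0$, with $N$ standard Gaussian. Draw $U_0$ from the standard Gaussian prior. The model is in $\mathcal M(0)$ with prior probability at least $1-1/p$. To an output assign
\[
S=2\|U_0(I-\widetilde Q)-\widetilde U/2\|_F^2 .
\]
For the oracle output, $S=\|(U_0-N)(I-Q)\|_F^2/2\sim\chi^2_{pn}$ after averaging over the prior.

Given $(Y,b)$, the columns of $U_0$ are independent Gaussian vectors with covariance $I-(2I+bb')^{-1}$. This matrix has $p-1$ eigenvalues equal to $1/2$. Its remaining eigenvalue is at least $3/4$ when $\|b\|^2\ge2$. By Anderson's (1955) inequality, shifting a centered Gaussian vector makes its norm stochastically larger. For any rule, $S$ is thus stochastically at least $\chi^2_{(p-1)n}+\frac32\chi_n^2$, with independent summands, when $\|b\|^2\ge2$. Outside an event of probability $C/p$, this exceeds a $\chi^2_{pn}$ variable by $n/4$. By (\ref{shift}), the prior average of the distance is at least $c\sqrt{T/p}-C/p$, which proves (ii).

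\emph{Part (iii).} Let the rows of $U$ be i.i.d.\ $N(0,\Gamma)$ with $\Gamma=I+A/6$. Draw the symmetric matrix $A$ from the prior with density proportional to $\exp(-T\tr A^2/4)$. With probability at least $1-e^{-cT}$ we have $\|A\|\le3$, and then the model is in $\mathcal M(1)$.

Given $(\Gamma,f)$, the rows of $Y$ are i.i.d.\ $N(0,\Sigma)$, where $\Sigma=\Gamma+ff'$. For the exceptional values of $A$, generate $Y$ in the same way from the positive part of $\Sigma$. The output $(vv',\widetilde U)$ of a rule is then independent of $f$ given $\Sigma$.

Put $r=\sqrt{T/p}$, and define
\[
P=I-vv',\qquad S=\widetilde U'\widetilde U/p-P\Gamma P,\qquad x=P\Gamma v .
\]
Say that the output is \emph{accepted} if
\[
\|S\|\le C_0r,\qquad|\tr S|\le C_0r,\qquad|x'Sx|\le C_0/\sqrt p .
\]
For large $C_0$ and $\|A\|\le3$, the oracle output is accepted with probability at least $0.9$. We show that the output of a rule is accepted with probability at most $0.3$.

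Let $v_*$ be the leading eigenvector of $\Sigma$. Write $f=\alpha v_*+\beta w$, where $\beta\ge0$ and $w$ is a unit vector orthogonal to $v_*$. The eigenvalue equation gives
\begin{equation}\label{eig}
(I-v_*v_*')\Gamma v_*=-\alpha\beta w .
\end{equation}
With probability at least $0.99$, the vector $v_*$ is within $C/T$ of $\pm f/\|f\|$, the left side of (\ref{eig}) has norm of order one, and
\[
\alpha^2\asymp T,\qquad\beta^2\asymp1/T,\qquad\|\Sigma-\alpha^2v_*v_*'\|\le C .
\]
Condition on the output and on values of $(\Sigma,\alpha,\beta)$ that satisfy the last display. Then $\|\Gamma\|\le C$ for every $w$. The density of $f$ given $\Sigma$ is $\exp(18Tf'\Sigma f)$ times a function of $\|f\|$. So $w$ has density proportional to $\exp(18T\beta^2w'\Sigma w)$ on the unit sphere of $v_*^\perp$. This density is at most $C$ times the uniform one.

With $\zeta=\alpha Pv_*$, we can write
\[
S=S_0+\beta(\zeta w'P+Pw\zeta')+\beta^2Pww'P,
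\]
where $S_0$ does not depend on $w$. By Chebyshev's inequality on the sphere, the following hold with conditional probability at least $0.9$:
\begin{gather*}
|w'v|\le\frac C{\sqrt T},\qquad|w'\zeta|\le\frac{C\|\zeta\|}{\sqrt T},\\
|w'S_0\zeta|\le\frac{C\|S_0\|\|\zeta\|}{\sqrt T},\qquad|w'S_0w|\le\frac{C(\|S_0\|+|\tr S_0|)}{\sqrt T}.
\end{gather*}
Suppose that such a $w$ leads to acceptance. Put $z=\beta\|\zeta\|+\beta^2$. Then $\|S_0\|+|\tr S_0|\le C(r+z)$, and so
\[
w'Sw=\beta^2+O\Big(\frac{r+z}{\sqrt T}\Big),\qquad\frac{w'S\zeta}{\|\zeta\|}=\beta\|\zeta\|+O\Big(\frac{r+z}{\sqrt T}\Big).
\]
The second relation is omitted if $\zeta=0$. Both left sides have modulus at most $C_0r$, so $z\le Cr$. Hence $\|Pv_*\|=\|\zeta\|/|\alpha|\le Cr$. By (\ref{eig}), $x=\pm\alpha\beta w+O(r)$. Consequently
\[
x'Sx=\alpha^2\beta^2\,w'Sw+O(r^2)\ge\frac cT-\frac C{\sqrt p}-\frac{CT}p .
\]
This exceeds $C_0/\sqrt p$ when $p/T^2$ is a large enough constant, which contradicts acceptance. The acceptance probability of the rule is therefore less than $0.3$. Discarding the prior event $\|A\|>3$ leaves a model in $\mathcal M(1)$ at distance at least $1/2$. \qed

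\subsection{Proof of Theorem \ref{tmean}}

We may condition $B$ on (\ref{mean}). Let $\pi$ be a uniformly random permutation matrix of order $p/2$, and put
\[
A=\begin{pmatrix}0&\pi\\ \pi'&0\end{pmatrix},\qquad\delta=h/\sqrt T,
\]
where $h>0$ is a small constant. We compare $\Sigma_u=I$ with the mixture over $\Sigma_u=I+\delta A$. All these matrices are in $\mathcal U$ for large $T$.

Let $e_1$ and $e_2$ be the normalized indicator vectors of the two halves of the coordinates. The statistic $T^{-1/2}e_1'U^oU^{o\prime}e_2$ converges in law to $N(0,1)$ under the first hypothesis and to $N(h,1)$ under the second. The chi-squared divergence between these limits is $e^{h^2}-1$.

Suppose that the conclusion fails along a subsequence. The same statistic computed from $\widetilde U$ then has the same two limits. Chi-squared divergence is lower semicontinuous under weak convergence and cannot increase under a rule. So the divergence $\chi^2$ of the mixture law of $(B,Y)$ from its null law satisfies
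\begin{equation}\label{contra}
\liminf(1+\chi^2)\ge e^{h^2}
\end{equation}
along that subsequence.

Put $\Omega=(I+BB')^{-1}$ and $G=I-\Omega$. Then $0\preceq G\preceq I$, the rank of $G$ is at most $K$, and $\one'G\one/p\ge\rho$. With $A^*$ an independent copy of $A$, the Gaussian formula in the proof of Lemma \ref{lhide} gives
\[
1+\chi^2=\E\det(I-\delta^2\Omega A\Omega A^*)^{-T/2}.
\]
Expand the logarithm of the determinant, and use $|\tr(\Omega A\Omega A^*)^k-\tr(AA^*)^k|\le2kK$. This yields
\[
1+\chi^2=\E\big[W\exp\{h^2\kappa/2+O(1/T)\}\big],
\]
where
\[
W=\det(I-\delta^2AA^*)^{-T/2},\qquad\kappa=-2\tr(GAA^*)+\tr(GAGA^*).
\]

The variable $\kappa$ is bounded. For unit vectors $x,y$, the variance of $x'\pi y$ is at most $1/(p/2-1)$. Each diagonal block of $AA^*$ is a uniform permutation matrix, and $\bar A=\E A=e_1e_2'+e_2e_1'$. Uniformly in $B$, it follows that
\[
\kappa=-2\tr(G\bar A^2)+\tr(G\bar AG\bar A)+o_P(1)\le-\tr(G\bar A^2)+o_P(1)\le-\rho+o_P(1).
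\]
The last step uses $\bar A^2\succeq\one\one'/p$.

Let $n_j$ be the number of cycles of length $j$ in $\pi\pi^{*\prime}$. Then $W=\prod_jx_j^{n_j}$, where $x_j=(1-\delta^{2j})^{-T}\ge1$. The joint factorial moments of the $n_j$ are at most those of independent Poisson variables with means $1/j$ (Arratia and Tavar\'e, 1992). Therefore
\[
\E W\le\exp\Big\{\sum_j(x_j-1)/j\Big\}\longrightarrow\exp(e^{h^2}-1).
\]
The same argument shows that $\E W^2$ is bounded. We conclude that
\[
\limsup(1+\chi^2)\le\exp(e^{h^2}-1-\rho h^2/2).
\]
For small $h$ this is less than $e^{h^2}$, which contradicts (\ref{contra}). \qed

\end{document}
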